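# On the Price of One Party's Privacy for Two-party Tiling Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comi, DasGupta, Schapira and Srinivasan showed that every two-party tiling function has a dissection protocol with constant average-case privacy approximation ratio (PAR) on uniform inputs. We ask how the loss of privacy can be divided between the two parties, and give an asymptotically exact answer for uniform $k$-bit inputs. If Bob's average-case ratio must be at most $\beta\in[1,2]$, then the best ratio that can be guaranteed to Alice for all tiling functions is
$$\bigl(1-\sqrt{\beta-1}\,\bigr)^2\,k\;\pm\;O(k/\log k).$$
The upper bound is attained by deterministic dissection protocols. The lower bound holds for arbitrary protocols and comes from herringbone tilings. Both parties can always have ratio at most $2$, so there is a sharp threshold at $2$: on some tiling functions, any fixed improvement for one party forces a ratio of $\Omega(k)$ on the other.

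## 1. Introduction

Alice holds a private number $x$ and Bob holds a private number $y$, each of $k$ bits. They wish to compute a *tiling function* $f(x,y)$. This means that the grid of input pairs is partitioned into axis-parallel rectangles, called tiles, and $f$ names the tile containing $(x,y)$. The output places each input in an interval, and the messages of a protocol usually narrow it down further. Let $\alpha_A$ be the average factor by which the protocol shrinks the set of possible values of $x$, compared with the output alone. Let $\alpha_B$ be the same quantity for $y$. These are the two *subjective* privacy approximation ratios of Feigenbaum, Jaggard and Schapira [7].

Comi *et al.* [4] introduced tiling functions and bounded what an *eavesdropper* learns about the pair $(x,y)$. Their protocol has average ratio at most $4$, and it takes some privacy from both parties. At the other extreme, Bob loses nothing if Alice simply announces $x$, but then $\alpha_A$ can be as large as $2^k$. This paper is about the range in between:

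> *If Bob insists on a given level of privacy, how much privacy must Alice give up?*

One might expect that Alice can bring $\alpha_B$ close to $1$ by accepting a larger constant for herself. This turns out to be false. We determine the true exchange rate, including its leading constant.

### 1.1. Motivations from Mechanism Design

The two-bidder second-price auction is a tiling function. In auctions and similar exchanges the two inputs are often not equally sensitive. A bidder who returns to the market every day has more to lose from exposing a valuation than one who bids once. A designer may therefore have to meet a fixed requirement for one party while doing as well as possible for the other. A single ratio for the pair of inputs does not say which requirements can be met, or at what cost.

## 2. Summary of Our Contributions

All our results concern two parties and the uniform distribution on inputs. Let $F_k(\beta)$ be the least number such that every tiling function on $k$-bit inputs has a deterministic protocol with $\alpha_B\le\beta$ and $\alpha_A\le F_k(\beta)$. We prove the following.

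| Bob's requirement | Alice's ratio $F_k(\beta)$ |
|---|---|
| $1\le\beta\le2$ | $(1-\sqrt{\beta-1})^2\,k\pm O(k/\log k)$ |
| $\beta\ge2$ and $\beta=o(k)$ | $2-o(1)$ |
| $\beta=\gamma k$, for fixed $0<\gamma<1$ | $1+(1-\sqrt\gamma)^2\pm o(1)$ |

**The trade-off curve.** The first row is Theorem 1. Up to lower-order terms, the optimal pairs in this range lie on the curve
$$\sqrt{\alpha_A/k}+\sqrt{\alpha_B-1}=1 .$$
For example, perfect privacy for Bob costs Alice $(1+o(1))k$, and the requirement $\alpha_B\le5/4$ costs her $(1/4+o(1))k$. Tossing a coin between the protocols for the two ends of the curve would guarantee only about $3k/4$ in the latter case.

**A dichotomy among tiles.** The upper bound comes from dividing the tiles of any tiling into two classes. One protocol is cheap for Alice and, apart from a negligible amount, harms Bob only on the first class. Another is perfectly private for Bob and is expensive for Alice only on the second class. Both are dissection protocols: they ask only threshold questions in the given orders.

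**The optimal subjective PAR.** The least bound on $\max(\alpha_A,\alpha_B)$ that is achievable for all tiling functions lies between $2-O(k^{-1/2})$ and $2$ (Theorem 2). As a by-product, the lower bound of $9/8$ in [4] for the eavesdropper's ratio on uniform inputs improves to $2-o(1)$, for arbitrary protocols.

## 3. Summary of Prior Related Works

### 3.1. Privacy-preserving Computation

Kushilevitz [10] characterized the two-party functions that can be computed with perfect privacy. Feigenbaum *et al.* [7] defined objective and subjective PARs and analysed them for the millionaires problem and the second-price auction. They also observed that one party has perfect privacy when the other announces its input. In [8] they compared the two subjective PARs of three specific protocols for set problems, as a measure of fairness. This is the closest earlier work to our question.

Ada *et al.* [1] proved trade-offs between PAR and the length of communication. More recently, Grossman *et al.* [9] related the recovery of a party's input from a transcript to the worst-case subjective PAR.

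For tiling functions on uniform inputs, Comi *et al.* [4] placed the best average objective PAR between $9/8$ and $4$. We know of no earlier trade-off between the two parties' ratios for this class.

### 3.2. Binary Space Partition (BSP)

A dissection protocol is a BSP with axis-parallel cuts [4], in which Alice makes the vertical cuts and Bob the horizontal ones. Disjoint axis-parallel rectangles admit a BSP that breaks each of them into at most four parts, as shown by d'Amore and Franciosa [5]. The upper bound of $2$ in Theorem 2 is a per-direction form of their result, and we claim no novelty for it.

The worst-case size of a BSP for $n$ rectangles is at most $3n$ [3] and at least $7n/3-o(n)$ [6]. Arya [2] studied trade-offs between size and height. These bounds do not distinguish the two directions, and their lower bounds concern straight cuts only.

We borrow two standard devices. The first is the *free cut* of Paterson and Yao [11], called trimming below. The second is the segment-tree decomposition of an interval into dyadic parts. Together they already give $\alpha_B=1$ with $\alpha_A=O(k)$.

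## 4. The Model and Basic Definitions

### 4.1. Tiling Functions, Protocols and the Two Ratios

Let $N=2^k$. We assume $k\ge11$ throughout. Logarithms are to base $2$, and constants in $O(\cdot)$ are absolute. Alice's input $x\in\{0,\dots,N-1\}$ indexes the *columns* of a grid from left to right. Bob's input $y$ indexes its *rows* from bottom to top.

**Definition 1 (tiling function).** A *cell* is the product of an interval of columns and an interval of rows. A tiling function is given by a partition of the grid into cells, called *tiles*. It maps each input to its tile.

In [4] the inputs may first be permuted, and we simply number them in the permuted order. That paper also lets different tiles carry the same value while measuring privacy against the tiles. Our protocols identify the tile, so they apply under that convention as well.

**Definition 2 (protocol, dissection protocol).** A protocol is a binary tree whose nodes are labelled by products $X\times Y$ of nonempty sets, with the whole grid at the root. At each internal node, or *step*, either Alice partitions $X$ or Bob partitions $Y$ into two sets. Each leaf lies inside one tile. It is a *dissection protocol* if every label is a cell.

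**Definition 3 (the two ratios).** Let $X^I\times Y^I$ be the tile, and $X^P\times Y^P$ the leaf, containing a uniformly random input. Then
$$\alpha_A=\mathbb E\,\frac{|X^I|}{|X^P|},\qquad \alpha_B=\mathbb E\,\frac{|Y^I|}{|Y^P|}.$$

In the language of [7], $\alpha_A$ is the average-case PAR with respect to Bob, and $\alpha_B$ is the one with respect to Alice. Their maximum is the average-case *subjective* PAR. The *objective* PAR studied in [4] is the expectation of the product of the two fractions.

### 4.2. Splits and Trimming

A *row segment* is the intersection of a tile with one of its rows. A *column segment* is defined likewise. A step *splits* a set if both of its children meet that set. Only Alice can split row segments, and only Bob can split column segments.

Let $s_A(x,y)$ be the number of steps in the whole tree that split the row segment through $(x,y)$. Let $s_B(x,y)$ be the same count for the column segment.

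**Lemma 1.** *Every protocol satisfies $\alpha_A=1+\mathbb E\,s_A$ and $\alpha_B=1+\mathbb E\,s_B$.*

*Proof.* A row segment meets exactly $1+s_A$ leaves. Each of them contributes $|X^I|$ to the sum of $|X^I|/|X^P|$ over the segment. So the average over the segment is $1+s_A$. Column segments are symmetric. ∎

Now consider dissection protocols. A *line* runs between two consecutive columns or rows. At each of her steps, Alice answers "left" or "right" of a vertical line. A party *locates* its input among a set of lines by taking steps until none of these lines passes through the current cell. Steps whose answers are already known are skipped.

A *piece* of a cell is its nonempty intersection with a tile. The tile *spans* the cell if its piece meets every column of the cell. A cell is *trimmed* if no tile spans it.

If a tile spans the current cell, Bob can say whether $y$ is below, within or above its rows. This splits no segment, and if $y$ is within those rows the run ends. To *trim* is to repeat this until the run ends or the cell is trimmed. **Every protocol constructed in Section 5 trims at the start and after each of its other steps.**

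A *strip* is a cell containing all rows. A *hit* on an input is a step, in the run on that input, that splits the row segment through the input.

**Lemma 2.** *Suppose that a dissection protocol is run on a strip and that Alice speaks only in trimmed cells. Then every step that splits a row segment is a hit on one of the two end points of the segment, and that end point lies in the strip. Each hit on a right end has the answer "right", and each hit on a left end has the answer "left".*

*Proof.* The tile does not span the cell in which the step is taken, so this cell contains an end point of the segment. A line that splits the segment passes to the left of its right end and to the right of its left end. ∎

## 5. The Trade-off for Two-party Tiling Functions

**Theorem 1.** *Let $1\le\beta\le2$ and $g(\beta)=(1-\sqrt{\beta-1})^2$.*

**(a)** *Every tiling function on $k$-bit inputs has a deterministic dissection protocol with $\alpha_B\le\beta$ and*
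$$\alpha_A\le g(\beta)\,k+O(k/\log k).$$

**(b)** *There is a tiling function on $k$-bit inputs for which every protocol with $\alpha_B\le\beta$, using any number of steps, has*
$$\alpha_A\ge g(\beta)\,\bigl(k-2\lceil\log k\rceil\bigr)-30.$$

### 5.1. A Protocol that Protects Alice

**Definition 4 (sparse set).** A set $S$ of tiles is *sparse* if every trimmed cell $Q$ meets at most $2k$ tiles of $S$ that are at least as wide as $Q$.

Here $Q$ ranges over all trimmed cells of the grid, so sparseness does not refer to any protocol.

**Lemma 3.** *Every tiling function has a sparse set $S$ and a dissection protocol $P_A$ with the following properties, where $\sigma$ is the fraction of the grid covered by $S$:*

1. *$s_A(x,y)=O(k/\log k)$ for every input;*
2. *$\mathbb E\,s_B\le\sigma+4/k$, and $s_B(x,y)\le3\sqrt N$ for every input.*

*Proof.* Let $m=\lceil\sqrt k\,\rceil\ge4$.

**Sweeps.** Alice can locate $x$ among fewer than $m^5$ vertical lines in five rounds. In each round she divides the remaining slabs between lines into at most $m$ consecutive groups, as evenly as possible. She then goes through the group boundaries from right to left until her answer is "right". This takes at most $5m$ steps, of which at most $5$ have the answer "right". Call it a *leftward sweep*. Its mirror image, a *rightward sweep*, has at most $5$ answers "left".

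A leftward sweep is cheap for the tiles that enter the cell from the left, and a rightward sweep is cheap for those that enter from the right. The protocol works in stages, and the purpose of a stage is to separate these two kinds.

**Bands.** Suppose a stage starts in a trimmed cell $C$. Tiles that meet $C$ in its first column are *left tiles*, and those that meet it in its last column are *right tiles*. No tile is of both kinds. These names refer to $C$ throughout the stage.

For a row $y$ of $C$, let $\ell(y)$ be the right edge of its left tile and $r(y)$ the left edge of its right tile. Thus $\ell(y)\le r(y)$. For an interval $G$ of rows, put
$$\ell_G=\max_{y\in G}\ell(y),\qquad r_G=\min_{y\in G}r(y),$$
and call $G$ *separable* if $\ell_G\le r_G$. Starting from the bottom, partition the rows of $C$ greedily into longest separable intervals, called *bands*.

The rows of any piece of $C$ are separable. Indeed, the piece has a vertical edge strictly inside $C$, and this edge lies in $[\ell(y),r(y)]$ for each of its rows $y$. It follows that

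$$\text{each piece of } C \text{ crosses at most one boundary between bands.}\tag{1}$$

Otherwise its rows would include a whole band and the next row, contrary to the greedy choice.

**A stage.** Each stage has a sweep direction, specified below, and consists of four parts.

*Part 1.* Number the boundaries between bands in order, and draw a fresh uniformly random residue modulo $k^2$. Bob locates $y$ among the boundaries whose numbers have this residue. At most $k^2$ bands remain.

*Part 2.* Alice sweeps over the lines $\ell_G$ and $r_G$ of all remaining bands $G$, together with at most $m-1$ lines that divide $C$ into parts of width at most $\lceil \mathrm{width}(C)/m\rceil$. There are fewer than $2k^2+m<m^5$ lines. Let $C'$ be the resulting cell. The stage ends here unless $C'$ meets both a left tile and a right tile.

Suppose $C'$ meets a left tile in a row of the band $G$. Then $C'$ has a column to the left of $\ell_G$, and so it lies entirely to the left of $\ell_G$. Hence it meets no right tile in the rows of $G$. Moreover, $C'$ is trimmed, so it omits the row that attains $\ell_G$. Thus $G$ is the lowest or the highest band meeting $C'$.

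The same argument applies to right tiles. So one kind occurs only in the lowest band and the other only in the highest. We can therefore fix a horizontal line $h$ such that, within $C'$, all left tiles are on one side of $h$ and all right tiles are on the other.

*Part 3.* Among the tiles meeting $C'$, let $\ell^*$ be the largest right edge of a left tile and $r^*$ the smallest left edge of a right tile. Alice locates $x$ among these two lines. Let $D$ be the resulting cell. The stage ends here unless $D$ still meets both kinds. In that case we call $D$ *critical*.

A critical cell lies between $r^*$ and $\ell^*$ and is crossed by $h$. The two tiles attaining $\ell^*$ and $r^*$ cover all its columns, so they do not meet it. They do meet $C'$, on opposite sides of $h$. Hence both horizontal sides of $D$ were created by trimming during Part 3. This gives

$$\text{over the columns of } D,\text{ each of the two rows adjacent to } D \text{ lies in a single tile.}\tag{2}$$

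These tiles do not meet $D$, because $D$ is trimmed. So no tile that meets $D$ extends above or below it.

*Part 4.* Consider the pieces of $D$ that are crossed by $h$. Call such a piece *marginal* if its width exceeds the number of columns of $D$ to its left, or the number to its right.

List the pieces that are marginal for the first reason from left to right, and let $c_1<c_2<\cdots$ be the numbers of columns to their left. Then $c_{i+1}\ge2c_i+1$, so there are at most $k+1$ of them. By symmetry there are at most $2k+2$ marginal pieces in all.

Alice sweeps over the vertical edges of the marginal pieces. After trimming, no marginal piece meets the current cell. Bob then says on which side of $h$ his input lies, and the stage ends.

**Directions and the set $S$.** In every case, the last cell of a stage meets at most one of the two kinds of tiles. If it meets a left tile, the next stage sweeps leftward. Otherwise the next stage sweeps rightward. The direction of the first stage is arbitrary.

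Let $S$ consist of the tiles that, in some critical cell, have a non-marginal piece crossed by $h$.

By Part 2, a run has at most $T=\lceil k/\log m\rceil$ stages, since trimming ends the run in a cell of width $1$. Note that $T=O(k/\log k)$ and $T\le(k+1)/2$.

**Proof of property 1.** Consider the run on the right end of a row segment of a tile $R$. Suppose the first hit occurs in stage $t$. From then on, $R$ contains the first column of the current cell. So $R$ is a left tile in every later stage, and it meets the last cell of that stage. All stages from $t+2$ onwards therefore sweep leftward.

By Lemma 2, each of these stages has at most $5+2+5=12$ hits. Stages $t$ and $t+1$ have at most $10m+2$ hits each. The total is $O(m+T)=O(k/\log k)$.

For a left end, $R$ becomes a right tile. The last cell of each later stage then meets no left tile, and the same count applies with rightward sweeps. Lemma 2 now gives property 1, for all values of the random residues.

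**Proof of property 2.** Fix a column segment. Only Parts 1 and 4 can split it. If Part 4 does, then its tile is in $S$. By (2), the whole segment then lies in the critical cell, so it has not been split before. Thus Part 4 splits it at most once, and only if its tile is in $S$.

Let $z_t$ be the number of times it is split by Part 1 in stages $1,\dots,t$, over all branches of the tree. At most $2+z_t$ of the cells that start stage $t+1$ meet the segment. By (1), Part 1 splits it at most once in each of them, and does so with conditional probability at most $k^{-2}$. Consequently
$$2+z_T\le2^{T+1}\le3\sqrt N,\qquad \mathbb E\,[2+z_T]\le2(1+k^{-2})^{k}\le2+4/k,$$
where the expectation is over the residues. Fix the residues so that the average of $z_T$ over all inputs is at most $4/k$. This determines $P_A$ and $S$, and proves property 2.

**Proof that $S$ is sparse.** Let $Q$ be a trimmed cell, and let $R\in S$ meet $Q$ and be at least as wide as $Q$. Let $D$ be a critical cell that put $R$ into $S$.

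The piece of $R$ is not marginal, and $R$ does not extend above or below $D$. So $R\subseteq D$, and $D$ has at least $\mathrm{width}(R)$ further columns on each side of $R$. Hence $D$ contains all the columns of $Q$. Since $Q$ is trimmed, (2) shows that $Q$ contains neither of the two rows adjacent to $D$. As $Q$ meets $D$, we conclude that $Q\subseteq D$.

Critical cells of the same stage are disjoint, so at most $T\le k$ critical cells contain $Q$. The tiles that one critical cell puts into $S$ share a row. Among them, at most two can meet $Q$ and be at least as wide as $Q$. This gives at most $2k$ tiles. ∎

### 5.2. A Protocol that Protects Bob

**Lemma 4.** *Let $S$ be sparse. On every strip there is a randomly chosen dissection protocol $P_B$ that splits no column segment and has the following property. For each end point of a row segment that lies in the strip, the expected number of hits is*

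- *$O(\sqrt k\log k)$ if its tile is in $S$, and*
- *at most $k/2+O(\sqrt k\log k)$ otherwise.*

*Proof.* Bob only trims, so no column segment is split. Let $q=\lceil\sqrt k\,\rceil$ and $d_j=\max(1,2^{k-jq})$. For $j=1,\dots,\lceil k/q\rceil$, phase $j$ starts with $\lfloor x/d_{j-1}\rfloor$ known and has two parts.

*Part (i).* Take the tiles of $S$ that meet the current cell and are at least as wide as it. Alice locates $x$ among their vertical edges by binary search. Since $S$ is sparse, this takes $O(\log k)$ steps.

*Part (ii).* Let $z=\lfloor (x\bmod d_{j-1})/d_j\rfloor$, so that $0\le z<2^q$. Draw a fresh public $\theta$ uniformly from $\{0,\dots,2^q-1\}$. Alice announces the $q+1$ binary digits of $z+\theta$, the most significant first. Each digit answers a threshold question, with $1$ meaning "right".

After the last phase the cell has width $1$, and trimming ends the run.

For a fixed input, the last $q$ digits in Part (ii) are uniformly random. By Lemma 2, an end point receives at most $q/2+O(\log k)$ hits per phase in expectation. Summing over the phases gives $k/2+O(\sqrt k\log k)$.

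Now suppose that the tile is in $S$ and has width $\omega$.

- In a phase with $d_j\ge\omega$, at most one of the lines available to Part (ii) passes through the tile. So the phase has $O(\log k)$ hits.
- At most one phase has $d_j<\omega<d_{j-1}$. It has $O(q)$ hits.
- In a phase with $d_{j-1}\le\omega$, the edges of the tile are among the lines of Part (i). The tile then spans the cell and the run ends.

The total is $O(\sqrt k\log k)$. ∎

### 5.3. Combining the Two Protocols

*Proof of Theorem 1(a).* Put $\delta=\beta-1$, and take $S$, $\sigma$ and $P_A$ from Lemma 3.

If $\delta<k^{-2}$, then $g(\beta)k\ge k-2$. By Lemmas 1, 2 and 4, some choice of $P_B$ on the whole grid has $\alpha_B=1$ and $\alpha_A\le k+O(\sqrt k\log k)$, which suffices. So assume $\delta\ge k^{-2}$.

For the protocol $P_A$, define
$$e(x)=N^{-2}\sum_y s_B(x,y)\le\frac3{\sqrt N},\qquad \tau=\sum_x e(x)\le\sigma+\frac4k .$$
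If $\tau\le\delta$, then $P_A$ itself suffices. So assume $\tau>\delta$.

On a circle of length $\tau$, lay out consecutive arcs of lengths $e(0),\dots,e(N-1)$. Choose an arc of length $\delta$ at a uniformly random position, and let $I$ be the set of columns whose arcs it contains. Then $I$ is a cyclic interval, $\sum_{x\in I}e(x)\le\delta$, and
$$\Pr[x\notin I]\le1-\frac{\delta-e(x)}{\tau}\le1-\frac\delta\tau+O(1/k).\tag{3}$$

The set $I$ and its complement divide the grid into at most three strips. Alice names her strip in at most two steps. On a strip within $I$, the parties run $P_A$ with every cell intersected with the strip. On any other strip they run $P_B$.

Column segments are split only in the columns of $I$, and no more often than under $P_A$. So $\alpha_B\le1+\sum_{x\in I}e(x)\le\beta$ for every outcome of the random choices.

Now consider a row segment. The choice of the strip and the runs of $P_A$ split it $O(k/\log k)$ times. By Lemma 2, all its other splits are hits of $P_B$ on end points whose columns are outside $I$. Lemmas 1 and 4, together with (3), give
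$$\mathbb E\,\alpha_A\le(1-\sigma)\Bigl(1-\frac\delta\tau\Bigr)k+O\Bigl(\frac k{\log k}\Bigr)\le(1-\tau)\Bigl(1-\frac\delta\tau\Bigr)k+O\Bigl(\frac k{\log k}\Bigr).$$
Finally,
$$(1-\tau)\Bigl(1-\frac\delta\tau\Bigr)=1+\delta-\Bigl(\tau+\frac\delta\tau\Bigr)\le(1-\sqrt\delta)^2=g(\beta).$$
Fixing random choices for which $\alpha_A$ is at most its expectation gives a deterministic protocol. ∎

### 5.4. A Matching Lower Bound from Herringbone Tilings

For positive integers $a,b$ with $p=a+b$, the *herringbone tiling* of $\mathbb Z^2$ consists of the vertical and horizontal tiles
$$V(j,x)=\{x\}\times[\,x+jp,\ x+jp+a),\qquad H(j,t)=(t-b,\ t\,]\times\{t+jp+a\},$$
where $j,x,t\in\mathbb Z$. A point $(x,y)$ is in a vertical tile exactly when $(y-x)\bmod p<a$; see Fig. 1. Restricting to the grid gives a tiling function.

```
- - | | | - - | | |
- | | | - - | | | -
| | | - - | | | - -
| | - - | | | - - |
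| - - | | | - - | |
```
*Figure 1: The herringbone tiling for $a=3$ and $b=2$.*

The idea of the proof is as follows. If Bob leaves many vertical tiles whole, Alice has to tell them apart. Her search then splits the horizontal tiles on both sides of them. Since Alice may use arbitrary subsets, we must also show that she gains nothing by handling both ends of a horizontal tile in the same step.

Let $w\ge8$ be a power of two that divides $a$ and $b$, and assume $a,b\ge2w$. Put $J_i=[iw,(i+1)w)$. Group the tiles into *windows* and *stacks*:
$$\mathcal V(j,i)=\{V(j,x):x\in J_i\},\qquad \mathcal H(j,i)=\{H(j,t):t\in J_i\}.$$
The *upper stack* of the window $\mathcal V(j,i)$ is $\mathcal H(j,i)$, and its *lower stack* is $\mathcal H(j-1,i+b/w)$. Thus $\mathcal H(j,i)$ belongs to exactly two windows, namely $\mathcal V(j,i)$ and $\mathcal V(j+1,i-b/w)$.

Call $\mathcal V(j,i)$ *inner* if it lies entirely inside the grid, and so do its two stacks and $\mathcal H(j,i+1)$.

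Fix any protocol. A vertical tile is *intact* if no step splits it.

**Lemma 5.** *Suppose there are $M$ inner windows, containing $n$ intact tiles in total. Then the horizontal tiles that lie entirely inside the grid are split at least $n\log w-6wM$ times in total.*

*Proof.* A step *separates* an inner window if each of its two children contains an intact tile of that window. The tiles of a window share a row, so such a step belongs to Alice. Let $U_0$ and $U_1$ be the sets of columns of the window's intact tiles in the two children, and let $U=U_0\cup U_1$. Both children have the same set of rows, and it contains all rows of these tiles.

**Claim 1.** *A step that separates $\mathcal V(j,i)$ splits at least $|U|-2$ tiles in the two stacks of this window.*

Suppose $\max(\min U_0,\min U_1)\le t<\max U$. The upper tile $H(j,t)$ contains the columns $\min U_0$ and $\min U_1$, and its row is a row of $V(j,\max U)$. So it is split.

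Suppose $\min U\le t<\min(\max U_0,\max U_1)$. The lower tile $H(j-1,t+b)=(t,t+b]\times\{t+jp\}$ contains the columns $\max U_0$ and $\max U_1$, and its row is a row of $V(j,\min U)$. So it is split too.

The number of tiles found in this way is
$$(\max U_0-\min U_0)+(\max U_1-\min U_1)\ge|U|-2 .$$

**Claim 2.** *A step that separates both windows of $\mathcal H(j,i)$ splits all $w$ tiles of $\mathcal H(j,i+1)$.*

Let $t\in J_{i+1}$. Since $b\ge2w$, the tile $H(j,t)$ contains every column of $J_i$, and hence a column of each child. Its row is $(t-b)+(j+1)p$. For every $x\in J_{i-b/w}$ we have $0<t-b-x<2w\le a$. So this row is a row of every tile of $\mathcal V(j+1,i-b/w)$, and therefore a row of both children. This proves the claim.

**Claim 3.** *Each step splits at least $\sum\min(|U|-2,\,w/4)$ horizontal tiles that lie entirely inside the grid, where the sum is over the inner windows that it separates.*

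For each such window, use Claim 1 to place $\min(|U|-2,w/4)$ tokens on distinct split tiles of its stacks. Then, simultaneously for all stacks $\mathcal H(j,i)$ that received tokens from both their windows, move these tokens to $\mathcal H(j,i+1)$.

A stack that receives moved tokens ends with at most $w/2+w/4$ tokens, and all its $w$ tiles are split by Claim 2. Any other stack ends with tokens from at most one window, and these lie on distinct split tiles. This proves the claim.

**Summing over the steps.** Fix an inner window with $\nu\ge1$ intact tiles. The steps that separate it are the internal nodes of a binary tree with $\nu$ leaves, and $|U|$ is the number of leaves below the node.

Put $c=w/8$ and $\varphi(z)=z\log\min(z,c)$. For $z=z_0+z_1$,
$$\varphi(z)-\varphi(z_0)-\varphi(z_1)=\sum_{i=0,1}z_i\log\frac{\min(z,c)}{\min(z_i,c)}\le\min(z,\,2c).$$
The bound $z$ holds because the sum is at most $\sum_i z_i\log(z/z_i)\le z$. The bound $2c$ holds because each term is either $0$ or at most $z_i\log(c/z_i)\le c$.

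Since $\varphi(1)=0$ and $\nu\le w$, telescoping over the tree gives
$$\sum\min(|U|-2,\,w/4)\ge\varphi(\nu)-2\nu\ge\nu\log c-c-2\nu\ge\nu\log w-6w .$$
The last bound also holds trivially for $\nu=0$. Sum over the inner windows and apply Claim 3. ∎

*Proof of Theorem 1(b).* Put $\delta=\beta-1$ and
$$K=2^{\lceil\log k\rceil},\qquad p=N/K,\qquad w=p/K .$$
Then $\log w=k-2\lceil\log k\rceil\ge3$.

If $1-\sqrt\delta<12/K$, then $g(\beta)k<144/k<30$ and there is nothing to prove. Otherwise, let $a$ be the least multiple of $w$ that is at least $\max(p\sqrt\delta,\,2w)$, and let $b=p-a$. Then
$$\frac ap\ge\sqrt\delta,\qquad \frac bp\ge1-\sqrt\delta-\frac2K\ge\frac{10}K ,$$
so $b\ge2w$. Take any protocol with $\alpha_B\le\beta$ for this herringbone tiling.

Vertical tiles cover a fraction $a/p$ of the grid, so $M\le N^2/(pw)$. If both $x$ and $x+jp$ lie in $[3p,N-3p)$, then $V(j,x)$ belongs to an inner window. Hence the inner windows contain at least
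$$(N-6p)^2/p\ \ge\ (1-12/K)\,N^2/p$$
tiles. Write the number of intact ones as $\rho N^2/p$.

Each vertical tile is a single column segment, and each horizontal tile is a single row segment. Lemmas 1 and 5 therefore give
$$\alpha_B-1\ge\frac ap\Bigl(1-\frac{12}K-\rho\Bigr),\qquad \alpha_A\ge\frac bp\,\bigl(\rho\log w-6\bigr).\tag{4}$$
The first inequality yields $\rho\ge1-\sqrt\delta-12/K$. The second then yields
$$\alpha_A\ge\Bigl(1-\sqrt\delta-\frac{12}K\Bigr)^2\log w-6\ \ge\ g(\beta)\log w-30,$$
since $\log w\le K$. ∎

**Remark 1.** Both inequalities in (4) are linear in $\rho$. So Theorem 1(b) also holds for a protocol selected by public coins, if $\alpha_A$ and $\alpha_B$ are averaged over the coins.

## 6. Extensions of the Trade-off

### 6.1. The Optimal Subjective PAR

**Theorem 2.**

**(a)** *Every tiling function has a dissection protocol with $\alpha_A\le2$ and $\alpha_B\le2$.*

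**(b)** *There is a tiling function on $k$-bit inputs for which every protocol has $\max(\alpha_A,\alpha_B)\ge2-O(k^{-1/2})$.*

*Proof.* **(a)** This is essentially the BSP of [5]. We give the argument because we need the count in each direction. Call a side of a cell *clean* if no tile that meets the cell extends beyond that side. We maintain a clean side, which the whole grid certainly has.

Suppose the right side is clean. The other cases follow by reflecting or by exchanging the parties. Among the pieces touching the left side, let $R$ reach furthest to the right. Alice locates $x$ relative to the right edge of $R$. The right part keeps its clean side. In the left part, Bob says whether $y$ is below, within or above $R$. This splits no segment, and the cells below and above $R$ have a clean side along $R$. We recurse on the smaller cells.

A piece split by Alice's step does not touch the left side, and its tile does not extend beyond the right side. So a segment is split only while it lies entirely in the current cell, which means at most once. Lemma 1 completes the proof.

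**(b)** We may assume that $k$ is large. Choose $\beta$ so that $g(\beta)(k-2\lceil\log k\rceil)=32$. Then $\beta=2-O(k^{-1/2})$. For the function of Theorem 1(b), every protocol has $\alpha_B>\beta$ or $\alpha_A\ge2$. ∎

**Remark 2.** The objective PAR is at least $\max(\alpha_A,\alpha_B)$. So the best constant in [4, Theorem 1] for uniform inputs is at least $2$, even if arbitrary protocols are allowed. We do not determine where it lies between $2$ and $4$.

### 6.2. Weaker Requirements for Bob

**Proposition 1.** *If $\beta\ge2$ and $\beta=o(k)$, then $F_k(\beta)\to2$ as $k\to\infty$. For fixed $0<\gamma<1$, we have $F_k(\gamma k)\to1+(1-\sqrt\gamma)^2$.*

*Proof.* Fix $\beta'\in(1,2)$ and apply Theorem 1 to $\beta'$ with the parties exchanged. Since $g(\beta')>0$, part (b) gives $F_k(\beta)>\beta'$ for all large $k$ when $\beta=o(k)$. Together with Theorem 2(a), this proves the first statement.

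Similarly, for all large $k$, part (b) gives $F_k(\gamma k)>\beta'$ if $g(\beta')>\gamma$, and part (a) gives $F_k(\gamma k)\le\beta'$ if $g(\beta')<\gamma$. The function $g$ is continuous and strictly decreasing on $[1,2]$, and it takes the value $\gamma$ at $1+(1-\sqrt\gamma)^2$. ∎

## References

[1] A. Ada, A. Chattopadhyay, S. A. Cook, L. Fontes, M. Koucký and T. Pitassi. *The hardness of being private*, ACM Transactions on Computation Theory, 6 (1), 2014.

[2] S. Arya. *Binary space partitions for axis-parallel line segments: size-height tradeoffs*, Information Processing Letters, 84, 2002.

[3] P. Berman, B. DasGupta and S. Muthukrishnan. *On the exact size of the binary space partitioning of sets of isothetic rectangles with applications*, SIAM Journal on Discrete Mathematics, 15 (2), 252–267, 2002.

[4] M. Comi, B. DasGupta, M. Schapira and V. Srinivasan. *On communication protocols that compute almost privately*, arXiv:1102.1443. Preliminary version in the 4th Symposium on Algorithmic Game Theory, LNCS 6982, 44–56, 2011.

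[5] F. d'Amore and P. G. Franciosa. *On the optimal binary plane partition for sets of isothetic rectangles*, Information Processing Letters, 44, 255–259, 1992.

[6] A. Dumitrescu, J. S. B. Mitchell and M. Sharir. *Binary space partitions for axis-parallel segments, rectangles, and hyperrectangles*, Discrete and Computational Geometry, 31, 207–227, 2004.

[7] J. Feigenbaum, A. D. Jaggard and M. Schapira. *Approximate privacy: foundations and quantification*, ACM Conference on Electronic Commerce, 167–178, 2010; arXiv:0910.5714.

[8] J. Feigenbaum, A. D. Jaggard and M. Schapira. *Approximate privacy: PARs for set problems*, arXiv:1001.3388, 2010.

[9] O. Grossman, T. Grossman, M. Naor and J. Shulman. *Inevitable knowledge in communication complexity and the LOCAL model*, arXiv:2612.33714, 2026.

[10] E. Kushilevitz. *Privacy and communication complexity*, SIAM Journal on Discrete Mathematics, 5 (2), 273–284, 1992.

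[11] M. Paterson and F. F. Yao. *Efficient binary space partitions for hidden-surface removal and solid modeling*, Discrete and Computational Geometry, 5, 485–503, 1990.
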